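# Synthesis with Privacy Against an Observer That Knows the System Is Private

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *synthesis with privacy*, a system must realize a specification while an observer of its visible signals remains unable to evaluate a secret. We ask what happens when the observer knows that the system was built to meet this requirement. She can discard the systems that leak, after which further systems leak, and so on. This gives a hierarchy of privacy levels, whose limit we call *commonly known privacy*. We consider a single observer, who makes no assumption about the memory of the system.

We show that the hierarchy is strict at every ordinal below $\omega^\omega$, so its limit cannot be computed by iteration. Nevertheless, synthesis with commonly known privacy is decidable, and finite-state systems suffice. For LTL specifications and secrets, the problem is 3EXPTIME-complete, both at the limit and at every finite level $k\geq1$, and the system may need triply exponentially many states. This is one exponential more than against an observer who only knows that the computation satisfies the specification. As a corollary, we answer a question of Kupferman, Leshkowitz, and Shamash Halevy about inherently vacuous specifications.

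## 1. Introduction

A synthesis algorithm turns a list of requirements into a system that meets them. The requirements thus become facts about the system, and an adversary who has read them may use them. This matters when one of the requirements is privacy.

Kupferman, Leshkowitz, and Shamash Halevy [KLS25] introduced synthesis with privacy against an observer. The system has to realize a specification $\varphi$, and a set $\mathcal H$ of signals is hidden. Whatever the observer sees must be consistent with both truth values of a secret $\psi$. They proved that the problem is 2EXPTIME-complete for LTL, also when the observer knows that the computation satisfies $\varphi$. They showed by an example that she learns more from knowing that the system *realizes* $\varphi$, but did not study synthesis against such an observer. They left open synthesis against an observer who knows the system itself.

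In this paper the implementation stays confidential, but the requirements are public, *including the requirement of privacy*. Can a system keep a secret from an observer who knows that it was designed to keep it?

As an example, consider a server that may be in a test mode, in which one of its two queues is disabled. A request to the disabled queue causes a visible error. The secret is whether the server is in test mode. A server that never enters test mode seems private: the observer sees no error, but the request may have gone to the working queue. On the other hand, every server that does enter test mode is exposed by some request. So an observer who knows that the server is private concludes that it is not in test mode. The guarantee of privacy reveals the secret.

The designer may require privacy against this better-informed observer, but the observer can take the new requirement into account too. Formally, let $S_0$ be the class of strategies that realize $\varphi$. Let $S_{\alpha+1}$ consist of the members of $S_\alpha$ that hide $\psi$ from an observer who knows that the system is in $S_\alpha$, and take intersections at limit ordinals. The sequence stabilizes at a class $S_\infty$. It is the largest class of correct systems such that announcing membership in it does not compromise any member.

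Our main result is that nonemptiness of $S_\infty$ is 3EXPTIME-complete for LTL, and that a nonempty $S_\infty$ contains a finite-state transducer, which we construct. The same holds for $S_k$, for a finite $k\ge1$ given in binary. The difficulty is a circularity. Which histories the observer considers possible is determined by a game, whose winning condition depends on which histories she considers possible. We resolve it by guessing the surviving histories, together with a strategy that justifies all of them, as one labeling of the tree of observations.

The lower bound holds already for $S_1$. Thus, knowing that $\varphi$ is realized, rather than satisfied, adds an exponential to the complexity. It adds one to the size of the system too. The example in [KLS25] that separates these two observers uses an *inherently vacuous* specification, one that has the same realizations as a simpler formula, and the authors ask whether this is necessary. Our lower bound implies that it is not.

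Finally, for every ordinal $\alpha<\omega^\omega$ we construct an LTL instance in which $S_\alpha\neq\varnothing$ and $S_{\alpha+1}=\varnothing$. In particular, a single transducer may withstand every finite number of rounds of the observer's reasoning although no system withstands all of it.

The closest earlier work is on supervisory control for opacity. Badouel et al. [BBB+07] and Dubreil, Darondeau, and Marchand [DDM10] describe the most permissive opaque supervisor as a greatest fixed point. They observe that its iteration need not terminate, and compute it under assumptions on the observed events. Later variants include nondeterministic supervisors [XYL22] and supervisors that the observer does not know in advance [CMGY26]. These works concern prefix-closed languages of finite words. Here, the specification and the secret may be liveness properties, and the computations of $S_\infty$ need not form a closed set.

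Maubert, Pinchinat, and Bozzelli [MPB13] evaluate knowledge either over all plays of a game or over the plays of one strategy. We evaluate it over the plays of all the solutions to the problem. Attacks that exploit the designer's privacy goal are known in data publishing [WFWP07], and transfinite elimination of strategies is known in game theory [Lip94].

## 2. Preliminaries

### 2.1. Synthesis with privacy

Let $I$ and $O$ be disjoint finite sets of input and output signals, and let $\Sigma=2^{I\cup O}$. A *strategy* is a function $f:(2^I)^+\to2^O$. Its *computation* on $i_0i_1\cdots$ is $(i_0\cup f(i_0))(i_1\cup f(i_0i_1))\cdots$. We write $L(f)$ for the set of its computations, and $L(C)=\bigcup_{f\in C}L(f)$ for a class $C$ of strategies. A *transducer* is a finite-state strategy. An LTL formula $\varphi$ defines a language $L_\varphi\subseteq\Sigma^\omega$, and $f$ *realizes* $\varphi$ if $L(f)\subseteq L_\varphi$.

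An *instance* $\langle\varphi,\psi,\mathcal H\rangle$ consists of a specification, a secret, and a set $\mathcal H\subseteq I\cup O$ of hidden signals. Let $\Gamma=2^{(I\cup O)\setminus\mathcal H}$. The *view* $\pi(w)$ of a finite or infinite word $w$ over $\Sigma$ is the word over $\Gamma$ obtained by erasing the hidden signals.

For an observer who considers the computations in $K\subseteq\Sigma^\omega$ possible, the *ambiguous* views are
$$\mathsf{amb}(K)=\pi(K\cap L_\psi)\cap\pi(K\setminus L_\psi).$$
A strategy $f$ *hides $\psi$ against $K$* if $\pi(L(f))\subseteq\mathsf{amb}(K)$. The synthesis problems in [KLS25] correspond to $K=\Sigma^\omega$, $K=L_\varphi$, and $K=L(f)$.

### 2.2. Commonly known privacy

Let $S_0$ be the class of strategies that realize $\varphi$. For ordinals $\alpha$ and limit ordinals $\lambda$, let
$$S_{\alpha+1}=\{f\in S_\alpha: f\text{ hides }\psi\text{ against }L(S_\alpha)\},\qquad S_\lambda=\bigcap_{\alpha<\lambda}S_\alpha .$$
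We denote the eventual value of this decreasing sequence by $S_\infty$. Its members realize the instance with *commonly known privacy*.

A class $C\subseteq S_0$ is *self-hiding* if all its members hide $\psi$ against $L(C)$. Clearly, $S_\infty$ is self-hiding. Since $\mathsf{amb}$ is monotone, induction shows that a self-hiding class is contained in every $S_\alpha$. Hence, $S_\infty$ is the largest self-hiding class.

The classes contain arbitrary strategies, so the observer does not assume that the system is finite-state. We return to this choice in Section 6.

**Example 2.1.** For the server from the introduction, let $I=\{r\}$, $O=\{s,c,e\}$, and $\mathcal H=\{s,c\}$. Here $s$ stands for test mode, $c$ for the disabled queue, $r$ for the requested queue, and $e$ for an error. Let
$$\varphi=(\mathsf Xe)\leftrightarrow(s\wedge(c\leftrightarrow\mathsf Xr))\qquad\text{and}\qquad\psi=s.$$
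A view is in $\mathsf{amb}(L(S_0))$ iff $e$ is false at time $1$. A member of $S_0$ that sets $s$ at time $0$ must raise $e$ on one of the two possible requests. So $S_1$ consists of the members of $S_0$ that never set $s$ at time $0$. Thus, $S_1\neq\varnothing$ and $S_2=\varnothing$. ∎

### 2.3. Automata and games

NBW stands for nondeterministic Büchi word automaton, and DBW and DPW for deterministic Büchi and parity word automata. Our DPWs are complete. The states of a DPW of *index* $d$ have ranks in $\{1,\dots,d\}$, and a sequence of ranks is *accepting* if the largest rank that occurs infinitely often is even. We use the following results.

1. An LTL formula of length $n$ has an NBW with $2^{O(n)}$ states [VW94].
2. An NBW with $m$ states has an equivalent DPW with $2^{O(m\log m)}$ states and index $O(m)$ [Pit06]. A DPW with $m$ states and index $d$ is complemented by shifting its ranks, and is translated to an NBW with $O(md)$ states by guessing the largest recurring rank.
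3. In a parity game with finitely many ranks, on a finite or infinite graph, each player has one positional strategy that wins from all his winning positions. A finite game of size $m$ and index $d$ can be solved in time $m^{O(d)}$ [EJ91, Zie98].
4. Every nonempty MSO-definable set of labelings of a full finitely branching tree contains a labeling generated by a finite automaton [Rab72].
5. Alternating doubly exponential space equals 3EXPTIME [CKS81].

## 3. Solving Synthesis with Commonly Known Privacy

In this section we prove the upper bound. We first replace classes of strategies by labelings of the tree $\Gamma^*$ of finite views.

Fix a DPW $\mathcal D$ for $\varphi$, with states $Q$, initial state $q_0$, transition function $\delta$, and index $d$. A *region* is a set $X\subseteq\Gamma^*\times Q$. We also regard it as the labeling $X(v)=\{q:(v,q)\in X\}$. For $u\in\Sigma^*$, let $\nu(u)=(\pi(u),\delta(q_0,u))$. For a region $X$ and a set $Z\subseteq\Gamma^\omega$, we define the following.

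- $S(Z)=\{f\in S_0:\pi(L(f))\subseteq Z\}$.
- $\mathsf{Win}(Z)$ is the set of pairs $(v,q)$ for which there is a strategy $f$ such that every $w\in L(f)$ is accepted by $\mathcal D$ from $q$ and satisfies $v\cdot\pi(w)\in Z$.
- $K(X)=\{w\in L_\varphi:\nu(u)\in X\text{ for every finite prefix }u\text{ of }w\}$.
- $h(X)=\mathsf{amb}(K(X))$ and $\Phi(X)=\mathsf{Win}(h(X))$.

All these maps are monotone. Note that $S(Z)\ne\varnothing$ iff $(\epsilon,q_0)\in\mathsf{Win}(Z)$.

The first lemma says that a correct computation belongs to a winning strategy iff it never leaves the winning region. The same observation underlies open implication [GBJV08].

**Lemma 3.1.** *For every $Z\subseteq\Gamma^\omega$, we have $L(S(Z))=K(\mathsf{Win}(Z))\cap\pi^{-1}(Z)$. Consequently, $\mathsf{amb}(L(S(Z)))=Z\cap h(\mathsf{Win}(Z))$.*

*Proof.* Let $M=L_\varphi\cap\pi^{-1}(Z)$. By definition, $\nu(u)\in\mathsf{Win}(Z)$ iff there is a strategy $f_u$ with $u\cdot L(f_u)\subseteq M$.

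If $w\in L(f)$ for some $f\in S(Z)$, then $w\in M$. Also, for each prefix $u$ of $w$, the continuation of $f$ after $u$ serves as $f_u$.

Conversely, let $w\in M$ be such that $f_u$ exists for all its prefixes $u$. Let $f$ produce the outputs of $w$ as long as the input agrees with $w$. If the first disagreement occurs right after the prefix $u$, then $f$ runs $f_u$ on the remaining input, starting with the deviating letter. Each computation of $f$ is either $w$ or a word in some $u\cdot L(f_u)$. Hence, $f\in S(Z)$ and $w\in L(f)$.

The second claim holds since $\mathsf{amb}(K\cap\pi^{-1}(Z))=Z\cap\mathsf{amb}(K)$ for every $K$. ∎

Let $X_0=\mathsf{Win}(\Gamma^\omega)$ and $X_{j+1}=\Phi(X_j)$. Let $X^*$ be the greatest fixed point of $\Phi$. By the Knaster–Tarski theorem, it is the union of all regions $X$ with $X\subseteq\Phi(X)$.

**Lemma 3.2.** *For every finite $k\ge1$, we have $S_k=S(h(X_{k-1}))$. Also, $S_\infty=S(h(X^*))$.*

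*Proof.* Let $Z_0=\Gamma^\omega$ and $Z_{j+1}=h(\mathsf{Win}(Z_j))$. By monotonicity, this sequence decreases. By induction, $\mathsf{Win}(Z_j)=X_j$. We have $S_0=S(Z_0)$, and if $S_j=S(Z_j)$, then Lemma 3.1 gives $S_{j+1}=S(Z_j\cap Z_{j+1})=S(Z_{j+1})$. This proves the first claim.

For the second, let $Z=h(X^*)$. Then $\mathsf{Win}(Z)=X^*$, so $\mathsf{amb}(L(S(Z)))=Z$ by Lemma 3.1. Thus, $S(Z)$ is self-hiding and is contained in $S_\infty$.

For the other inclusion, let $Z'=\pi(L(S_\infty))$. Since $S_\infty$ is self-hiding and contained in $S(Z')$, we have
$$Z'\subseteq\mathsf{amb}(L(S_\infty))\subseteq\mathsf{amb}(L(S(Z')))\subseteq h(\mathsf{Win}(Z')).$$
Applying $\mathsf{Win}$ gives $\mathsf{Win}(Z')\subseteq\Phi(\mathsf{Win}(Z'))$, so $\mathsf{Win}(Z')\subseteq X^*$. Hence, $Z'\subseteq h(X^*)=Z$, and $S_\infty\subseteq S(Z)$. ∎

We next show how to verify an inclusion $Y\subseteq\Phi(X)$ branch by branch. As in the removal of alternation from tree automata [MS95], we annotate the tree with a positional strategy. The automaton that tracks the observer's knowledge is already triply exponential, so we must keep its states out of the annotation.

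Let $n$ be the length of the input. We call a quantity *small* if it is at most $2^{2^{O(n)}}$, and *large* if it is at most exponential in a small quantity. Thus, $|Q|$ is small and $d=2^{O(n)}$. A small quantity raised to the power $2^{O(n)}$ is small, and a large quantity raised to a small power is large.

For a labeling $\ell$ of $\Gamma^*$, its *branch* along $\gamma_0\gamma_1\cdots$ is the word $(\ell(\epsilon),\gamma_0)(\ell(\gamma_0),\gamma_1)(\ell(\gamma_0\gamma_1),\gamma_2)\cdots$.

**Lemma 3.3.** *We can construct, in large time, a finite set $A$ and a DPW $\mathcal P$ of small index such that for all regions $X$ and $Y$, we have $Y\subseteq\Phi(X)$ iff there is $g:\Gamma^*\to A$ for which $\mathcal P$ accepts all the branches of $(X,Y,g)$.*

*Proof.* We proceed in four steps.

*The observer.* Consider the words $(P_0,\gamma_0)(P_1,\gamma_1)\cdots$ over $2^Q\times\Gamma$ for which there are $w^+\in L_\varphi\cap L_\psi$ and $w^-\in L_\varphi\setminus L_\psi$ such that both have the view $\gamma_0\gamma_1\cdots$ and, for all $t$, both lead $\mathcal D$ into $P_t$ after $t$ letters. A small NBW recognizes these words. It guesses $w^+$ and $w^-$, and runs two copies of $\mathcal D$ and NBWs for $\psi$ and $\neg\psi$. Let $\mathcal E$ be an equivalent DPW, of large size and small index $d'$.

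Given $X$, let $c(v)$ be the rank of the state that $\mathcal E$ reaches along the path from the root to $v$ in the tree labeled by $X$. Then $z\in h(X)$ iff the ranks $c(v)$ of the prefixes $v$ of $z$ form an accepting sequence.

*Combining two parity conditions.* Let $R=\{1,\dots,d'\}^d$. Given $r\in R$, a rank $a$ of $\mathcal D$, and a rank $c$ of $\mathcal E$, we update $r$ and emit a rank as follows:

1. Replace each entry $r_l$ by $\max(r_l,c)$.
2. Emit $2d'a+1$ if $a$ is odd, and $2d'a+r_a$ if $a$ is even.
3. Reset $r_a$ to $1$.

Consider an infinite sequence of pairs $(a,c)$, and let $a^*$ be the largest $a$ that occurs infinitely often. The largest rank emitted infinitely often is emitted at occurrences of $a^*$. If $a^*$ is odd, this rank is odd. If $a^*$ is even, then from its second occurrence on, the value of $r_{a^*}$ in Step 2 is the maximal $c$ read since the previous occurrence. So the largest such value that recurs is the largest $c$ that recurs.

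Thus, for every initial $r$, the emitted sequence is accepting iff both given sequences are. Since $d=2^{O(n)}$, the set $R$ is small.

*The game.* Given $X$, consider the following parity game on $\Gamma^*\times Q\times R$. In position $(v,q,r)$, the environment picks $i\in2^I$, and then the system picks $o\in2^O$. With $\sigma=i\cup o$, the play moves to $(v\cdot\pi(\sigma),\delta(q,\sigma),r')$. The vector $r'$ and the rank of the position are obtained by applying the update above to $r$, the rank of $q$, and $c(v)$.

By the first two steps, the system wins from $(v,q,r)$ iff $(v,q)\in\Phi(X)$. A positional strategy of the system is a labeling $g:\Gamma^*\to A$, where $A$ is the large set of functions $Q\times R\times2^I\to2^O$. Fix $r^0\in R$. By positional determinacy, $Y\subseteq\Phi(X)$ iff some $g$ wins from all the positions $(v,q,r^0)$ with $(v,q)\in Y$.

*Checking the strategy.* Every play proceeds along a branch of $\Gamma^*$. Let $\mathcal B$ be an NBW that reads the letters $(Y(v),g(v),c(v),\gamma)$ along a branch and looks for a losing play. It guesses a starting node $v$ and a state $q\in Y(v)$. From there on, it maintains $(q,r)$, guesses the inputs, obtains the outputs from $g$, and checks that $\pi(\sigma)$ is the direction $\gamma$. It accepts iff the emitted ranks are not accepting.

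The ranks $c(v)$ are part of the input of $\mathcal B$, so its number of states is small. Determinizing and complementing it gives a large DPW of small index. We obtain $\mathcal P$ by running this DPW alongside $\mathcal E$, which supplies the ranks $c(v)$. ∎

**Theorem 3.4.** *Given an LTL instance, and either $\alpha=\infty$ or a finite $\alpha\geq1$ in binary, nonemptiness of $S_\alpha$ can be decided in 3EXPTIME. If $S_\alpha\neq\varnothing$, then a transducer in $S_\alpha$ can be constructed within the same time.*

*Proof.* We start with $\alpha=\infty$. By Lemma 3.2, $S_\infty\ne\varnothing$ iff $(\epsilon,q_0)\in\Phi(X^*)=X^*$. This holds iff there is a region $X$ with $(\epsilon,q_0)\in X\subseteq\Phi(X)$.

Consider the game on the states of $\mathcal P$ in which, in each round, one player chooses the label $(X(v),X(v),g(v))$ of the current node and the other chooses a direction. The first label must satisfy $q_0\in X(\epsilon)$, and the first player wins if $\mathcal P$ accepts. By Lemma 3.3, he wins iff a region as above exists. The game has large size and small index, so it can be solved in large time.

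A positional winning strategy defines $X(v)$ and $g(v)$ as functions of the state of $\mathcal P$ at $v$. This state also determines $c(v)$. Consider the transducer that maintains this state and the pair $(q,r)$, starting from $(q_0,r^0)$, and that produces its outputs according to $g$. Its computations satisfy $\varphi$ and have views in $h(X)\subseteq h(X^*)$. By Lemma 3.2, it is in $S_\infty$.

We continue with a finite $\alpha=k\le2^n$. By Lemma 3.2, $S_k\neq\varnothing$ iff $(\epsilon,q_0)\in X_k$. The region $Y_0=X_0$ has the form $\Gamma^*\times Q'$, where $Q'$ is found by solving the usual synthesis game on $\mathcal D$. We look for regions $Y_1,\dots,Y_k$ with $Y_j\subseteq\Phi(Y_{j-1})$ for all $j$, and with $(\epsilon,q_0)\in Y_k$. The inclusions imply $Y_j\subseteq X_j$, and they hold when $Y_j=X_j$. So such regions exist iff $S_k\ne\varnothing$.

To check all the inclusions, we use $k$ annotations $g_1,\dots,g_k$, run $k$ copies of $\mathcal E$, and let $\mathcal B$ guess which annotation fails. The product of the copies is large, and $\mathcal B$ remains small. We then proceed as before, with the transducer following $g_k$. Its views are in $h(Y_{k-1})\subseteq h(X_{k-1})$, so it is in $S_k$. ∎

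When $\mathcal H$ has to be chosen within a budget, as in [KLS25], we can try all the candidates within the same time bound.

**Corollary 3.5.** *For every LTL instance, $S_\infty$ is the class of strategies that realize a single $\omega$-regular language.*

*Proof.* By Lemma 3.3, the condition $X\subseteq\Phi(X)$ is MSO-definable, and hence so is the singleton $\{X^*\}$. Thus, $X^*$ is generated by a finite automaton, whose product with $\mathcal E$ recognizes $h(X^*)$. By Lemma 3.2, we can take the language $L_\varphi\cap\pi^{-1}(h(X^*))$. ∎

**Remark 3.6 (Deterministic automata).** When $\varphi$ and $\psi$ are given by DBWs over an explicit alphabet, nonemptiness of $S_\infty$ is EXPTIME-complete. For the upper bound, we have $d=2$, so all the small quantities above become polynomial.

For the lower bound, let $\varphi$ be true and $|Q|=1$. Then $S_1$ consists of the strategies that hide $\psi$ against $\Sigma^\omega$, and its nonemptiness is EXPTIME-hard [KLS25, Section 3.1]. By Lemma 3.1, $L(S_1)=\pi^{-1}(Z)$ for some $Z\subseteq\mathsf{amb}(\Sigma^\omega)$. Hence, $S_1$ is self-hiding and equals $S_\infty$.

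## 4. Hiding Secrets Becomes Harder

An observer who knows that $\varphi$ is realized can reason about inputs that were never given. In this section we use this ability to compare two exponentially long addresses. The specification lets the environment challenge a single bit of the addresses. A system that realizes it must be ready for every challenge, so all the bits agree even when no challenge is made. The underlying encoding by nested counters is standard; see, for example, [SVW87].

### 4.1. Challenges that are never made

Fix $n\ge1$, let $N=2^{2^n}$, and let $\Lambda$ be a finite alphabet. We use the following signals.

- The inputs, all visible, are $p_1,\dots,p_n$, $\mathit{bit}$, $\mathit{ch}$, $a$, and signals each of whose valuations encodes a letter of $\Lambda$. The formula $[\lambda]$ says that this letter is $\lambda$.
- The only visible output is $b$.
- The hidden outputs are $m$, $s$, and $y_1,\dots,y_n$.

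The *index* of a step is the number encoded by $p_1,\dots,p_n$. A step is a *challenge* if $\mathit{ch}$ holds, and is *marked* if $m$ holds. A *conflict* is a pair of marked steps with the same index and different values of $\mathit{bit}$. Let
$$\begin{aligned}
\mathsf{same}&=\textstyle\bigwedge_l\big(p_l\leftrightarrow(\neg\mathit{ch}\ \mathsf U\ (\mathit{ch}\wedge p_l))\big),\\
\mathsf{seen}(\xi)&=\neg\mathit{ch}\ \mathsf U\ (\neg\mathit{ch}\wedge m\wedge\mathsf{same}\wedge\xi),\\
\varphi_n&=\neg\big(\mathsf F\mathit{ch}\wedge\mathsf{seen}(\mathit{bit})\wedge\mathsf{seen}(\neg\mathit{bit})\big).
\end{aligned}$$
Thus, $\varphi_n$ is violated iff there is a challenge, and the first one is preceded by a conflict at its index.

We divide time into *blocks* of $2^n$ steps, and into *rows* of $N$ blocks. The *address* of a block is the number formed by its values of $\mathit{bit}$, most significant first. Its *content* is the letter at its first step. An input is *well formed* if it has no challenge, step $t$ has index $t\bmod2^n$, and block $j$ has address $j\bmod N$, for all $t,j\geq0$.

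We use the following abbreviations, whose meaning on well-formed inputs is given on the right.

| Formula | Meaning |
|---|---|
| $\mathsf{st}=\bigwedge_l\neg p_l$ | a block starts |
| $\mathsf{all}(\xi)=\xi\wedge\mathsf X(\xi\,\mathsf U\,\mathsf{st})$ | $\xi$ holds from now to the end of the block |
| $\mathsf{row}=\mathsf{st}\wedge\mathsf{all}(\neg\mathit{bit})$ | a row starts |
| $\mathsf{mk}=\mathsf{st}\wedge\mathsf{all}(m)$ | a fully marked block starts |
| $\mathsf{nb}(\xi)=\mathsf X(\neg\mathsf{st}\,\mathsf U\,(\mathsf{st}\wedge\xi))$ | $\xi$ holds when the next block starts |
| $\mathsf{nr}(\xi)=\mathsf X(\neg\mathsf{row}\,\mathsf U\,(\mathsf{row}\wedge\xi))$ | $\xi$ holds when the next row starts |
| $\mathsf{in}(\xi)=\xi\vee\mathsf X(\neg\mathsf{row}\,\mathsf U\,(\neg\mathsf{row}\wedge\xi))$ | $\xi$ holds now or later in this row |

Let $\mathsf{count}$ be the usual formula, of size polynomial in $n$, saying that the index starts at $0$ and increases by $1$ modulo $2^n$. Let $\mathsf{eq}=\bigwedge_l(p_l\leftrightarrow y_l)$, and let $\oplus$ be exclusive or. We define
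$$\begin{aligned}
\mathsf{wrong}&=\mathit{bit}\oplus\mathsf X(\mathit{bit}\,\mathsf U\,\mathsf{st})\oplus\mathsf X(\neg\mathsf{eq}\,\mathsf U\,(\mathsf{eq}\wedge\mathit{bit})),\\
\mathsf{bad}&=\mathsf F\mathit{ch}\vee\neg\mathsf{count}\vee\neg\mathsf{row}\vee\Big(\textstyle\bigwedge_l\mathsf G(y_l\leftrightarrow\mathsf Xy_l)\wedge\mathsf F(\mathsf{eq}\wedge\mathsf{wrong})\Big).
\end{aligned}$$
In the last disjunct, the signals $y_l$ select an index. At a step with this index, the three terms of $\mathsf{wrong}$ are the current address bit, the carry into it, and the corresponding bit of the next block. Hence, an input is ill formed iff $\mathsf{bad}$ holds for some values of the signals $y_l$.

Consider a formula $\chi$ over the inputs, $b$, and $m$. We call a view *good* if its input is ill formed, or if some marking without conflicts makes $\chi$ true.

**Lemma 4.1.** *Consider the instance with specification $\varphi_n$ and secret $\psi=s\wedge(\mathsf{bad}\vee\chi)$.*

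1. *Every strategy in $S_1$ produces only good views.*
2. *If some strategy for the output $b$ produces only good views, then $S_\infty\neq\varnothing$.*

*Proof.* (1) A view of a member of $S_1$ is also the view of a computation $w\in L_\psi$ of some $f\in S_0$. Assume that its input is well formed. Then $\mathsf{bad}$ is false in $w$, so $\chi$ is true. If $w$ had a conflict, the environment could follow $w$ through both of its steps and then issue a challenge with their index. The resulting computation of $f$ would violate $\varphi_n$. So $w$ has no conflict, and the view is good.

(2) Let $f$ be such a strategy, and let $C$ consist of the members of $S_0$ that agree with $f$ on $b$. Let $z$ be a view produced by $f$. Since $z$ is good, it is the view of a computation $w$ that has no conflict and satisfies $\mathsf{bad}\vee\chi$; if the input is ill formed, we mark nothing. The value of $s$ in $w$ is unconstrained, so we can choose $w$ to give $\psi$ either truth value.

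Consider the strategy that follows $f$ on $b$, copies the hidden outputs of $w$ as long as the input agrees with $w$, and marks nothing from the first disagreement on. It never creates a conflict, so it is in $C$, and it produces $w$. Thus, $z\in\mathsf{amb}(L(C))$. It follows that $C$ is nonempty and self-hiding. ∎

### 4.2. Deciding whether a private system exists is hard

**Theorem 4.2.** *Every language in 3EXPTIME has a polynomial-time reduction that maps its members to LTL instances with $S_\infty\neq\varnothing$, and its non-members to LTL instances with $S_1=\varnothing$. Hence, nonemptiness of $S_\alpha$ is 3EXPTIME-hard for every $\alpha\geq1$. It is 3EXPTIME-complete for every finite $\alpha\ge1$ and for $\alpha=\infty$.*

*Proof.* Let $M$ be an alternating Turing machine that uses doubly exponential space and all of whose computations halt. Given a word $x$, we choose $n$, polynomial in $|x|$, such that $N\geq|x|+3$ and $M$ uses at most $N-2$ cells on $x$.

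We write configurations as words in $\Lambda^N$ that begin and end with a border symbol $\#$. The initial configuration is $\lambda_0\lambda_1\cdots\lambda_{|x|}$, followed by blanks $\sqcup$ and the final $\#$. A step of $M$ is determined by two bits $a$ and $b$. Only $a$ matters in universal states, only $b$ matters in existential states, and halting configurations repeat. Each inner cell of the next configuration is given by a function $\Delta_{a,b}:\Lambda^3\to\Lambda$ of the cell and its two neighbors.

The contents of the blocks in a row stand for a configuration, and the values of $a$ and $b$ at the start of the row select its successor. Let $\chi$ be the disjunction of the following four formulas.

- The first row is wrong:
$$\textstyle\bigvee_{j\le|x|}\mathsf{nb}^j(\neg[\lambda_j])\ \vee\ \mathsf{nb}^{|x|+1}\big(\mathsf{in}(\mathsf{st}\wedge\neg\mathsf{all}(\mathit{bit})\wedge\neg[\sqcup])\big).$$
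- A border is wrong: $\mathsf F\big(\mathsf{st}\wedge(\mathsf{all}(\mathit{bit})\vee\mathsf{all}(\neg\mathit{bit}))\wedge\neg[\#]\big)$.
- The machine accepts: $\mathsf F(\mathsf{st}\wedge\bigvee_\lambda[\lambda])$, where $\lambda$ ranges over the letters that carry an accepting state.
- Two marked blocks exhibit a wrong step. This is the disjunction, over all bits $a',b'$ and letters $\mu_1,\mu_2,\mu_3$, of
$$\begin{aligned}\mathsf F\Big(&\mathsf{row}\wedge(a=a')\wedge(b=b')\\&\wedge\mathsf{in}\big(\mathsf{mk}\wedge[\mu_1]\wedge\mathsf{nb}(\neg\mathsf{row}\wedge[\mu_2]\wedge\mathsf{nb}(\neg\mathsf{row}\wedge[\mu_3]))\big)\\&\wedge\mathsf{nr}\big(\mathsf{in}(\mathsf{mk}\wedge\mathsf{nb}(\neg[\Delta_{a',b'}(\mu_1,\mu_2,\mu_3)]))\big)\Big).\end{aligned}$$

The instance of Lemma 4.1 for this $\chi$ can be constructed in polynomial time.

Consider a view with a well-formed input. In a marking without conflicts, all fully marked blocks have the same address. Conversely, marking exactly two blocks with the same address creates no conflict. Hence, the last disjunct can be satisfied without conflicts iff some inner cell does not follow from the previous row according to $\Delta$. So the view fails to be good iff its rows are exactly the run of $M$ on $x$ under the chosen bits, and this run rejects.

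If $M$ accepts $x$, the system can simulate $M$, reading $a$ once every $N\cdot2^n$ steps and choosing $b$ according to a winning strategy of the existential player. All the resulting views are good, so $S_\infty\ne\varnothing$ by Lemma 4.1(2).

If $M$ rejects $x$, the environment can supply a well-formed input that lists the true configurations, choosing $a$ according to a winning strategy of the universal player. Against every system, this produces a view that is not good. So $S_1=\varnothing$ by Lemma 4.1(1).

The remaining claims follow from $S_\infty\subseteq S_\alpha\subseteq S_1$ and Theorem 3.4. ∎

We can now answer the question from [KLS25, Section 6.2]. Two formulas over the same signals are *open equivalent* if they are realized by the same transducers. By the result of [Rab72] stated above, this holds iff they are realized by the same strategies.

**Corollary 4.3.** *There is an LTL instance in which $\varphi$ is not open equivalent to any shorter formula, some transducer realizes $\varphi$ and hides $\psi$ against $L_\varphi$, and yet $S_1=\varnothing$.*

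*Proof.* Two formulas are open equivalent iff they have the same language $L(S_0)$. By Lemma 3.1, this language is recognized by $\mathcal D$ with its losing states turned into a rejecting sink. Equivalence of DPWs can be checked in polynomial time, so open equivalence is in 2EXPTIME, as shown in [GBJV08].

Thus, given an instance, we can go over all the shorter formulas and replace $\varphi$ by a shortest open equivalent formula $\varphi'$, in doubly exponential time. This does not change $S_1$. If $S_1\neq\varnothing$, then by Theorem 3.4 it contains a transducer, and this transducer hides $\psi$ against $L_{\varphi'}\supseteq L(S_0)$.

Assume that the corollary is false. Then the converse holds too, so $S_1\ne\varnothing$ iff some transducer realizes $\varphi'$ and hides $\psi$ against $L_{\varphi'}$. The latter can be decided in 2EXPTIME [KLS25, Section 6.1]. This contradicts Theorem 4.2 and the time hierarchy theorem. ∎

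Restricting the observer's candidates to transducers only removes ambiguous views, so the corollary holds under that reading as well.

### 4.3. Private systems are big

Against an observer who only knows that $\varphi$ is satisfied, doubly exponential transducers suffice [KLS25, Section 6.1]. Here, the third exponential in Theorem 3.4 cannot be avoided.

**Theorem 4.4.** *For every $n\geq1$, there is an LTL instance of size polynomial in $n$ such that $S_\infty\neq\varnothing$ and every transducer in $S_1$ has at least $2^{2^{2^n}}$ states.*

*Proof.* We apply Lemma 4.1 with $\Lambda=\{0,1\}$. Let $\mathsf{one}=\mathsf{st}\wedge[1]$, and let
$$\chi=\mathsf{nr}(\neg\mathsf{in}(\mathsf{one}))\vee\bigvee_{\lambda\in\{0,1\}}\Big(\mathsf{in}(\mathsf{mk}\wedge[\lambda])\wedge\mathsf{nr}\big(\neg\mathsf{one}\,\mathsf U\,(\mathsf{one}\wedge\mathsf{mk}\wedge(b=\lambda))\big)\Big).$$
The *query* of a well-formed input is the first block with content $1$ in the second row, if there is one. A view with a well-formed input is good iff it has no query, or the value of $b$ at the start of the query equals the content of the block with the same address in the first row.

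A strategy that stores the first row produces only good views, so $S_\infty\neq\varnothing$. On the other hand, two different first rows have a common continuation that queries an address in which they differ. So a transducer in $S_1$ reaches different states after each of the $2^N$ possible first rows. ∎

## 5. When the Observer Keeps Reasoning

In Example 2.1, two rounds of reasoning eliminate all systems. In this section we show that transfinitely many rounds may be needed. The idea is to make every innocent explanation of a view commit the explaining system to another view, which needs an explanation in turn. The chains of explanations follow decreasing sequences of ordinals.

**Theorem 5.1.** *For every ordinal $\alpha<\omega^\omega$, there is an LTL instance in which $S_\alpha$ contains a transducer and $S_{\alpha+1}=\varnothing$.*

*Proof.* Choose $d$ such that $1+\alpha<\omega^{d+1}$ and $d+2$ is a power of two. Let $J=\{-1,0,\dots,d\}$.

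*Terms.* A *term* is a nonempty non-increasing word $t=j_1\cdots j_l$ over $\{0,\dots,d\}$. Its *height* $\rho(t)$ is defined by
$$1+\rho(t)=\omega^{j_1}+\cdots+\omega^{j_l}.$$
By the Cantor normal form, there is a term $t_0$ of height $\alpha$.

Consider a term $t=uj$ with last letter $j$. Its *test* is the word $\tau_t=u\,(j-1)^\omega\in J^\omega$. Distinct terms have distinct tests: the eventual letter of $\tau_t$ determines $j$, and $u$ is the prefix that precedes its first occurrence. The *supporters* of $t$ are the following terms.

- If $j\ge1$, they are the terms $u\,(j-1)^l$, for $l\geq1$.
- If $j=0$ and $u\neq\epsilon$, the only supporter is $u$.
- The term $0$ has no supporters.

Every supporter of $t$ is a prefix of $\tau_t$. Since $\omega^j=\sup_l\omega^{j-1}\cdot l$ for $j\geq1$, in all three cases we have
$$\rho(t)=\sup\{\rho(t')+1:t'\text{ is a supporter of }t\}.\tag{1}$$

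*The instance.* The inputs are visible and encode a letter $x_k\in J$ at each time $k$. We ignore $x_0$ and write $x=x_1x_2\cdots$. There is one visible output $e$, and a computation is *quiet* if $e$ never holds. The hidden outputs encode a bit $s$ and a letter $g_k\in J$. If $k$ is the first time with $g_k\neq-1$, we say that the computation *guesses* the word $x_1\cdots x_k\,g_k$.

The specification $\varphi$ makes two requirements:

- If $x=\tau_{t_0}$, then the computation is quiet.
- If the computation guesses a term $t$ and $x=\tau_t$, then it is quiet.

The secret is $\psi=s\wedge(\mathsf Fe\vee\theta)$. Here $\theta$ says that $x=\tau_t$ for some term $t$, and that the computation guesses a supporter of $t$.

These properties are first-order definable over $(\mathbb N,<)$, and hence expressible in LTL by Kamp's theorem [Kam68]. To see this, let $k$ be the time of the guess. The premise of the second requirement says that $x_1\cdots x_kg_k$ is non-increasing and that all later inputs equal $g_k-1$. The property $\theta$ says that $x$ is non-increasing with an eventual letter smaller than $d$, that $g_k=x_{k+1}$, and that either $g_k$ is the eventual letter or $x_{k+2}=-1$.

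*The class $S_{\alpha+1}$ is empty.* We prove, by induction on $\rho(t)$, that no member of $S_{\rho(t)+1}$ has a quiet computation with $x=\tau_t$.

Suppose that one does. Then the view of this computation is shared by a computation of some $f\in S_{\rho(t)}$ that satisfies $\psi$. The latter is quiet, so it satisfies $\theta$, and thus guesses a supporter $t'=u'j'$ of $t$. The guess is made after reading $x_0u'$, and $\tau_{t'}$ also starts with $u'$. So $f$ guesses $t'$ on the input $x_0\tau_{t'}$ too, and since it realizes $\varphi$, it is quiet on this input. By (1), we have $f\in S_{\rho(t)}\subseteq S_{\rho(t')+1}$, contradicting the induction hypothesis.

Every member of $S_0$ is quiet when $x=\tau_{t_0}$. Hence, $S_{\alpha+1}=\varnothing$.

*The class $S_\alpha$ contains a transducer.* Consider a finite set $T$ of terms that contains $t_0$, a term $t=uj\in T$, and a bit $\sigma$. Let $f^\sigma_{t,T}$ be the transducer that behaves as follows.

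- It always assigns $\sigma$ to $s$.
- It outputs $g_{|u|}=j$ if $x$ starts with $u$. All its other outputs $g_k$ are $-1$.
- It raises $e$ at time $k$ iff $x_1\cdots x_k$ is not a prefix of the test of any term in $T$.

Since $T$ is finite, this transducer is quiet exactly on the tests of the terms in $T$. Its only possible guess is $t$, so it realizes $\varphi$.

We prove, by induction on $\beta$, that $f^\sigma_{t,T}\in S_\beta$ whenever all the terms in $T$ have height at least $\beta$. We have just seen this for $\beta=0$, and the limit case is immediate. Assume that all the terms in $T$ have height at least $\beta+1$. By the induction hypothesis, $f^0_{t,T}$ and $f^1_{t,T}$ are in $S_\beta$. It remains to show that each of their views $z$ is in $\mathsf{amb}(L(S_\beta))$.

If $e$ occurs in $z$, then these two transducers produce $z$ with opposite values of $\psi$. Otherwise, $x=\tau_{t''}$ for some $t''\in T$. By (1), $t''$ has a supporter $t'$ of height at least $\beta$. By the induction hypothesis, $f^0_{t',T\cup\{t'\}}$ and $f^1_{t',T\cup\{t'\}}$ are in $S_\beta$. On the input of $z$, both are quiet, and both guess $t'$, which is a prefix of $\tau_{t''}$. So both produce $z$ and satisfy $\theta$, and they give $\psi$ opposite values. This completes the induction.

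Taking $T=\{t_0\}$ and $\beta=\alpha$ gives a transducer in $S_\alpha$. ∎

## 6. Directions for Future Research

Publishing the privacy requirement changes which systems are private, and the change may take transfinitely many rounds to settle. Its outcome is nevertheless an $\omega$-regular specification, and synthesis against the final observer has the same complexity as synthesis against the first.

Our observer considers strategies with any amount of memory. One may instead restrict all the classes $S_\alpha$ to transducers. The lower bounds remain valid under this restriction. The proof of Theorem 5.1 applies unchanged. In both applications of Lemma 4.1, the strategy for $b$ is finite-state, and the witnesses need only finitely many marks and constant values of $s$ and the $y_l$. The proof of the upper bound does not carry over, as Lemma 3.1 fails: when $I=\varnothing$, transducers produce only ultimately periodic words. We do not settle the decidability of this variant.

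Our algorithm also does not cover individual infinite levels. For example, Theorem 4.2 shows that nonemptiness of $S_\omega$ is 3EXPTIME-hard, and Theorem 5.1 shows that it differs from nonemptiness of $S_\infty$ and of each $S_k$. Deciding it seems to require reasoning about explanations of unbounded height.
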